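\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

{\bf \centerline{On keeping a symmetric random walk within one standard deviation.}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.} Let $S_k$ be the partial sums of independent symmetric random variables with variances $\sigma_i^2\leq \frac1{121}$, where $\sum\sigma_i^2\leq 1$. We prove that
$$
\Pr\Big(\max_k|S_k|<1\Big)\geq \prod_i(1-\sigma_i^2)>0.36.
$$
The product is attained for all such variances, and $121$ cannot be replaced by $100$. For symmetric L\'evy processes with any given finite variance we find the least probability of staying in $(-1,1)$. It is attained by a symmetric Poisson process or by Brownian motion. For sums of at least two random signs with positive nondecreasing coefficients and variance $1$, the least probability is $\frac14$.
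}

\bigskip
{\bf Introduction.}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, let $\|x\|_2=1$, and put $s_k=\varepsilon_1x_1+\dots+\varepsilon_kx_k$.
I.~Shnurnikov \cite{Sh} proved that $\Pr(|s_n|\leq 1)\geq 0.36$ by refining the stopping argument of A.~Ben-Tal, A.~Nemirovski and C.~Roos \cite{BNR}. The constant $\frac38$ was already known from R.~Holzman and D.J.~Kleitman \cite{HK}. It was raised in \cite{BH,BHZ,DHT}, and N.~Keller and O.~Klein \cite{KK} reached the optimal value $\frac12$ conjectured by Tomaszewski.

The argument of \cite{Sh} follows the partial sums until they are about to leave the interval, and after that it controls only the last one. We ask how much probability remains if {\it all} partial sums must stay inside, and if the signs are replaced by arbitrary symmetric variables. At variance $1$ Kolmogorov's inequality gives the lower bound $0$. So does L\'evy's inequality combined with \cite{KK}. We shall see that the constant $0.36$ survives both changes when each summand has a small variance, while $0.37$ does not.

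\begin{theor}
Let $X_1,\dots,X_n$ be independent symmetric random variables with variances $\sigma_i^2\leq\frac1{121}$, where $\sum\sigma_i^2\leq1$. Let $S_k=X_1+\dots+X_k$. Then
$$
\Pr\Big(\max_k|S_k|<1\Big)\geq\prod_{i=1}^n(1-\sigma_i^2)\geq\Big(\frac{120}{121}\Big)^{121}>0.366.
$$
\end{theor}

Variables with values $0,\pm1$ attain the product. So for symmetric summands with small variances this is the exact form of Kolmogorov's inequality, in the whole range where that inequality is informative. The product bound fails with $100$ in place of $121$, and it fails without symmetry (Remarks 1 and 2).

Slightly above variance $1$ the extremal walk changes. In continuous time we can treat every variance. Put $\kappa=\pi^2/8$, and recall that a standard Brownian motion stays in $(-1,1)$ up to time $V>0$ with probability
$$
B(V)=\sum_{j=1,3,5,\dots}(-1)^{\frac{j-1}2}\,\frac4{\pi j}\,e^{-\kappa j^2V}\leq\frac4\pi e^{-\kappa V}.
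$$

\begin{theor}
Let $L$ be a symmetric L\'evy process with $0<\E L_1^2=\sigma^2<\infty$. Then
$$
\Pr\big(|L_t|<1\ \text{for all}\ t\in[0,1]\big)\geq\min\big\{e^{-\sigma^2},\,B(\sigma^2)\big\}.
$$
\end{theor}

The first value is attained by the compound Poisson process with jumps $\pm1$, and the second by Brownian motion. They cross at $\sigma^2\approx1.034$.

If large coefficients are allowed, then even for signs there is no positive bound (Remark 3). A bound reappears when the variances do not decrease.

\begin{theor}
If $n\geq2$, $0<x_1\leq\dots\leq x_n$ and $\|x\|_2=1$, then
$$\Pr\Big(\max_k|s_k|<1\Big)\geq\frac14.$$
\end{theor}

Equality holds for $x=\frac12(1,1,1,1)$ and for $x=\frac13(1,2,2)$.

Product bounds like the one in Theorem 1 go back to S.M.~Samuels' work \cite{Sa} on nonnegative summands with given means. His conjecture on that problem was recently proved by Z.~Ling \cite{Li}. For the endpoint of a L\'evy process, not necessarily symmetric, J.~Zhang, Z.-C.~Hu and W.~Sun \cite{ZHS} showed that the mass within one standard deviation of the mean is at least an unspecified positive constant. Our proofs stop a trigonometric martingale at the first exit time. Its final value is an interpolating polynomial of the kind studied by J.D.~Vaaler \cite{Va}, and we choose the degree according to the fourth moments of the steps. The tables below contain values of explicit elementary functions.

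\bigskip
{\bf Preparation.}
Put $\theta=\pi/2$ and $\beta=\kappa-1=0.233700\dots$. The letter $j$ always denotes an odd positive integer. Let $G$ be the event that the walk stays in $(-1,1)$ and makes no jump of absolute value $\geq1$. We shall bound $P=\Pr(G)$ from below.

In the discrete setting put $Y_i=\min(|X_i|,1)$ and
$$
v_i=\E Y_i^2,\quad q_i=\E Y_i^4,\quad c_i(j)=\E\cos j\theta Y_i,\quad \mu(dy)=\sum_iy^2\Pr(Y_i\in dy).
$$
In the continuous setting put $\mu(dy)=\gamma\delta_0(dy)+y^2N(dy)$. Here $\gamma$ is the variance of the Gaussian part of $L_1$, and $N$ is the image of the L\'evy measure under $x\mapsto\min(|x|,1)$. In both settings let
$$
V=\mu([0,1]),\qquad Q=\int y^2\,d\mu,\qquad \Psi_j=\int\frac{1-\cos j\theta y}{y^2}\,d\mu\leq\kappa j^2V,
$$
where the last integrand equals $\kappa j^2$ at $y=0$. Define
$$
\varphi_k(j)=\prod_{i>k}c_i(j)\qquad\text{or}\qquad\varphi_t(j)=e^{-(1-t)\Psi_j}
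$$
respectively, and write $\varphi=\varphi_0$.

Truncation does not increase variances. Hence for Theorem 1 it suffices to prove $P\geq\Pi$, where $\Pi=\prod(1-v_i)$. Appending a variable with values $0,\pm1$ multiplies $P$ and $\Pi$ by the same factor. So we may assume that
\begin{equation}\label{normD}
V=1,\quad v_i\leq\tfrac1{121},\quad\text{and we put } q=Q.
\end{equation}
By concavity of the logarithm, $\Pi\geq(120/121)^{121}>1/2.73$.

For Theorem 2 it suffices to prove $P\geq\min\{e^{-V},B(V)\}$. Adding independent jumps $\pm1$ multiplies $P$ and $e^{-V}$ by the same factor, and the first two terms of the series give $B(1.033)>e^{-1.033}$. So we may assume that
\begin{equation}\label{normC}
V\geq1.033,\quad\text{and we put } q=Q/1.033.
\end{equation}
Then $\beta Q\geq0.2414\,q$. We may also assume $q>0$, since otherwise $L$ is a Brownian motion. In both settings $Q/V\leq q$.

The first lemma does not use these normalizations.

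\begin{lemma}\label{stop}
Let $g(y)=\sum a_j\sin jy$ be a finite sum with $g\leq1$ on $[0,\pi]$. Suppose that at every time $t$
\begin{equation}\label{pos}
\sum_j a_j\varphi_t(j)\sin jy\geq0\qquad\text{for } 0\leq y\leq\pi/2.
\end{equation}
If $S$ is the final position of the walk, then
$$
P\geq\E\big[g(\theta(1-S))\,\mathbf 1_G\big]\geq\sum_j(-1)^{\frac{j-1}2}a_j\varphi(j).
$$
\end{lemma}

\noindent{\it Proof.}
Let
$$
f_t(s)=\sum_j a_j\varphi_t(j)\sin j\theta(1-s)=\sum_j(-1)^{\frac{j-1}2}a_j\varphi_t(j)\cos j\theta s.
$$
Let $M_t$ be the value of $f_t$ at the current position if no jump of absolute value $\geq1$ has occurred, and let $M_t=0$ otherwise. Symmetry and the equality $\cos j\theta=0$ give
$$\E\big[\mathbf 1_{\{|X_i|<1\}}\cos j\theta(s+X_i)\big]=c_i(j)\cos j\theta s.$$
In continuous time the L\'evy--Khintchine formula gives the corresponding factor $e^{-u\Psi_j}$ for a time interval of length $u$. Thus $M_t$ is a bounded martingale, and we stop it at the first exit from $(-1,1)$. At that moment either $M_t=0$, or the position satisfies $1\leq|s|\leq2$ and $f_t(s)\leq0$ by (\ref{pos}). So the stopped value is nonpositive outside $G$ and equals $g(\theta(1-S))$ on $G$. Its mean is $f_0(0)$. \qed

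\medskip
We use the polynomial $g_*(y)=\frac98\sin y+\frac18\sin3y=\frac12(3\sin y-\sin^3y)\leq1$ and, for $m\geq4$, the polynomials
\begin{equation}\label{aj}
g_m(y)=\sum_{j<2m}a_j\sin jy,\qquad a_j=\frac{(2m-j)\cot j\alpha+\cot\alpha}{m^2},\qquad\alpha=\frac\pi{2m}.
\end{equation}
If $j$ is treated as a real variable and $z=j\alpha$, then
\begin{equation}\label{der}
-\frac{da_j}{dj}=\frac{\pi-z+\sin z\cos z}{m^2\sin^2z}>0.
\end{equation}
Hence $\frac4\pi\alpha\cot\alpha=a_1>a_3>\dots>a_{2m-1}=0$. Here are the rounded coefficients for four values of $m$.
\begin{center}\footnotesize
\begin{tabular}{r|l|l}
$m$&$a_1$&$a_3,\,a_5,\,\dots,\,a_{2m-3}$\\\hline
4&1.207107&.2803, .0732\\
6&1.244017&.3537, .1558, .0665, .0203\\
8&1.256835&.3826, .1934, .1065, .0568, .0264, .0084\\
11&1.264573&.4013, .2196, .1371, .0890, .0575, .0356, .0203, .0098, .0032
\end{tabular}
\end{center}

\begin{lemma}\label{interp}
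We have $g_m\leq1$ on $[0,\pi]$, with equality at the points $l\pi/m$, $1\leq l\leq m-1$.
\end{lemma}

\noindent{\it Proof.}
Note that $\sum_{j<2m}\cos2rj\alpha=0$ for $1\leq r\leq m-1$, and that
$$\cot z\sin2lz=1+2\sum_{r=1}^{l-1}\cos2rz+\cos2lz.$$
Pairing $j$ with $2m-j$, we get at the point $y=2l\alpha$
$$
g_m(y)=\frac1m\sum_{j<2m}\cot j\alpha\,\sin2lj\alpha=1,\qquad g_m'(y)=\frac{\cot\alpha}m\sum_{j<2m}\cos2lj\alpha=0.
$$
By Rolle's theorem $g_m'$ has $m-2$ further zeros between these $m-1$ points. It is a polynomial of degree $2m-3$ in $\cos y$, so all these zeros are simple and there are no others in $(0,\pi)$. Since $g_m(0)=g_m(\pi)=0$, the local maxima are exactly the points $l\pi/m$. \qed

\medskip
Next we collect some elementary inequalities. The formula $\frac{\sin z}z=\prod_{k\geq1}(1-\frac{z^2}{\pi^2k^2})$ gives
\begin{equation}\label{sinc}
\frac{\sin z}z\geq\frac12\Big(1-\frac{z^2}{\pi^2}\Big)
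\end{equation}
for $0\leq z\leq\pi$. The same holds for $z>\pi$, because $\sin z\geq\pi-z$ there. The product formula also shows that $(\sin z/z)^2$, replaced by $0$ for $z>\pi$, is a convex nonincreasing function of $z^2$. By Jensen's inequality
\begin{equation}\label{jensen}
\Psi_j\geq V\psi_j(q),\qquad\text{where }\ \psi_j(q)=\frac{1-\cos(j\theta\sqrt q)}q,\quad j\sqrt q\leq4,
\end{equation}
and $\psi_j$ decreases in this range. For $0\leq y\leq1$ we have
\begin{gather}
\cos\theta y\geq1-y^2-\beta(y^2-y^4),\label{c1}\\
\cos3\theta y\leq1-y^2-\tfrac{10}3(y^2-y^4),\label{c3}\\
\cos j\theta y-\cos\theta y\leq\tfrac\kappa{16}(j+1)^2y^4,\qquad\cos3\theta y\leq\cos\theta y.\label{cj}
\end{gather}
Inequality (\ref{c1}) says that $(1-\cos\theta y)/y^2$, a convex function of $y^2$, lies below its chord. For (\ref{c3}), the product formula for the cosine gives $\cos3\theta y=(1-y^2)(1-9y^2)p(y)$ with $1\geq p(y)\geq p(1)=\frac{3\pi}{32}>\frac7{24}$. Hence $(1-9y^2)p(y)\leq1-\frac{10}3y^2$ for either sign of $1-9y^2$. In (\ref{cj}) the difference of cosines is nonpositive when $(j+1)y\leq4$, and it is always at most $\kappa y^2$.

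In the discrete setting we apply Jensen's inequality also to the convex function $u\mapsto\cos\min(\sqrt u,\pi)$. For $j\leq19$ we have $(j+3)\theta\sqrt{v_i}\leq\pi$, and so
\begin{equation}\label{low}
c_i(j)\geq\cos(j\theta\sqrt{v_i})\geq\cos\frac{j\pi}{22},\qquad -c_i(j)\leq\cos(3\theta\sqrt{v_i})\leq c_i(1).
\end{equation}
In particular $c_i(j)\geq0$ for $j\leq11$.

\begin{lemma}\label{possmall}
Under {\rm(\ref{normD})} or {\rm(\ref{normC})}, condition {\rm(\ref{pos})} always holds for $g_*$. It holds for $g_4$, $g_6$, $g_8$, $g_{11}$ if $q$ is at most $0.75$, $0.225$, $0.1$, $0.033$ respectively.
\end{lemma}

\noindent{\it Proof.}
Put $\rho_j=\varphi_t(j)/\varphi_t(1)$. Both $\kappa/(16\cos\frac\pi{22})$ and $1.033\,\kappa/16$ are less than $0.08$. So (\ref{cj}) and (\ref{low}) give, in both settings and for $j\leq19$,
$$
0\leq\rho_3\leq1,\qquad|\rho_j|\leq R_j:=e^{0.08(j+1)^2q}.
$$
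Since $\sin3y\geq-\sin y$, this settles $g_*$.

A negative $\rho_j$ requires the discrete setting, $j\geq13$ and a negative factor $c_i(j)$. In that case (\ref{low}) gives $\rho_j\geq-1.02\,|\cos\frac{j\pi}{22}|R_j$. Put $T_l=\sum_{j\geq l}a_jR_j$. Substituting the largest permitted $q$, we find for each of the four polynomials
$$
1.02\sum_{j\geq13}ja_j\Big|\cos\frac{j\pi}{22}\Big|R_j<1.1,\quad T_{13}<0.14,\quad T_{11}<0.22,\quad T_9<0.34,\quad T_7<0.5.
$$
Moreover, $T_5<0.74$ for $g_{11}$ and $T_5<0.69$ for the other three.

Consider $\sum a_j\rho_j\sin jy$ and recall that $a_1>1.2$. On $[0,\frac\pi{19}]$ we have $0\leq\sin jy\leq j\sin y$, so the first estimate suffices. On the intervals $[\frac\pi{19},\frac\pi{11}]$, $[\frac\pi{11},\frac\pi9]$, $[\frac\pi9,\frac\pi7]$, $[\frac\pi7,\frac\pi5]$ the negative terms have total size at most $T_{13}$, $T_{11}$, $T_9$, $T_7$ respectively. On the same intervals $a_1\sin y$ exceeds $0.19$, $0.33$, $0.41$, $0.52$. Finally, on $[\frac\pi5,\frac\pi2]$ the terms $j=1,3$ add up to at least $\min\{a_1\sin\frac\pi5,\ (a_1-a_3)\sin\frac\pi3\}$. This exceeds $0.743$ for $g_{11}$ and $0.70$ for the others, so it exceeds $T_5$. \qed

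\begin{lemma}\label{middle}
Take $m=8$ for $q\in[0.056,0.1]$, $m=6$ for $q\in[0.1,0.225]$ and $m=4$ for $q\in[0.225,0.75]$. Then
$$
a_1e^{0.2414q}-\frac4\pi>3.48\sum_{j\equiv3\,(\mathrm{mod}\,4),\ j\leq2m-3}a_je^{-\psi_j(q)},
$$
and every $\psi_j(q)$ in the sum exceeds $2$.
\end{lemma}

\noindent{\it Proof.}
Both sides increase with $q$. The table gives a lower bound for the left side at the left end of each interval, and an upper bound for the right side at the right end.
\begin{center}\small
\begin{tabular}{c|l|l|l}
$m$&interval&left side&right side\\\hline
8&$[.056,\ .09]$&.00069&.0004\\
8&$[.09,\ .1]$&.011&.0041\\
6&$[.1,\ .17]$&.0011&.0007\\
6&$[.17,\ .2]$&.022&.0051\\
6&$[.2,\ .225]$&.032&.025\\
4&$[.225,\ .25]$&.0012&.0011\\
4&$[.25,\ .4]$&.0089&.0069\\
4&$[.4,\ .6]$&.056&.044\\
4&$[.6,\ .75]$&.121&.118
\end{tabular}
\end{center}
The smallest value of $\psi_j(q)$ that occurs is $\psi_3(0.75)=2.12\dots$. \qed

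\medskip
Finally, we shall use the inequality
\begin{equation}\label{H}
\tfrac98e^{-0.236r}-\tfrac18e^{-10r/3}\geq1\qquad\text{for }0\leq r\leq0.3.
\end{equation}
Its left side is concave on this interval, equals $1$ at $r=0$ and exceeds $1.002$ at $r=0.3$.

\bigskip
\noindent{\it Proof of Theorem 1.}
Assume (\ref{normD}). By (\ref{c1}), $c_i(1)\geq(1-v_i)(1-\beta z_i)$, where $z_i=\frac{v_i-q_i}{1-v_i}$. We have $z_i\leq\frac{121}{120}(v_i-q_i)$. We also have $z_i\leq v_i$, because $q_i\geq v_i^2$. Since $1-\beta z\geq e^{-0.234z}$ for $0\leq z\leq\frac1{121}$, we obtain
\begin{equation}\label{main}
\varphi(1)\geq\Pi\,e^{-\min\{0.234,\ 0.236(1-q)\}}.
\end{equation}

{\it Case 1}, $q\geq0.75$. By (\ref{c3}), $\varphi(3)\leq\Pi\,e^{-10(1-q)/3}$. Apply Lemma \ref{stop} to $g_*$. Then (\ref{main}) and (\ref{H}) with $r=1-q$ give $P\geq\Pi$.

\smallskip
{\it Case 2}, $0.1\leq q\leq0.75$. Apply Lemma \ref{stop} to $g_6$ or $g_4$, chosen as in Lemma \ref{middle}. For $j\leq11$ we have $0\leq\varphi(j)\leq e^{-\Psi_j}$, so the terms $j=5,9$ may be dropped. Recall that $1/\Pi<2.73$, and note that $2.73\,e^{0.2414}<3.48$. Then (\ref{jensen}), (\ref{main}) and Lemma \ref{middle} give
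$$
\frac P\Pi\geq e^{-0.2414}\Big(a_1e^{0.2414q}-3.48\sum_{j\equiv3\,(\mathrm{mod}\,4)}a_je^{-\psi_j(q)}\Big)>\frac4\pi e^{-0.2414}>1.
$$

{\it Case 3}, $q\leq0.1$. Here we also need the frequencies $13\leq j\leq19$. Put $w=j^2y^2/16$. By (\ref{sinc}),
$$
\frac{1-\cos j\theta y}{y^2}\geq\frac{\kappa j^2}4(1-w)_+^2\geq36(1-w)_+^2\geq11-12w.
$$
Thus $c_i(j)\leq\exp(\frac34j^2q_i-11v_i)$. By (\ref{low}), also $-c_i(j)\leq e^{-9\kappa v_i}\leq e^{-11v_i}$. Hence $|\varphi(j)|\leq\exp(\frac34j^2q-11)$. By Lemmas \ref{stop} and \ref{possmall} it now suffices to check that
$$
a_1e^{-\min\{0.234,\ 0.236(1-q)\}}-1>2.73\Big(\sum_{j=3,7,11}a_je^{-\psi_j(q)}+\sum_{j\geq13}a_je^{\frac34j^2q-11}\Big),
$$
where only $j\leq2m-3$ occur. Both sides are nondecreasing in $q$, so we check this as in Lemma \ref{middle}.
\begin{center}\small
\begin{tabular}{c|l|l|l}
$m$&interval&left side&right side\\\hline
11&$[0,\ .025]$&.0007&.0004\\
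11&$[.025,\ .033]$&.0046&.0021\\
8&$[.033,\ .05]$&.00038&.0003\\
8&$[.05,\ .07]$&.0043&.0029\\
8&$[.07,\ .077]$&.009&.0068\\
6&$[.077,\ .1]$&.0005&.0002
\end{tabular}
\end{center}
This proves Theorem 1. \qed

\bigskip
\noindent{\it Proof of Theorem 2.}
Assume (\ref{normC}) and put $r=V-Q\geq0$. By (\ref{c1}) and (\ref{c3}),
\begin{equation}\label{mainC}
\varphi(1)\geq e^{-V-\beta r}\geq e^{-\kappa V+0.2414q},\qquad\varphi(3)\leq e^{-V-10r/3}.
\end{equation}

{\it Case 1}, $q\geq0.75$. Use $g_*$. If $r\leq0.3$, then $P\geq e^{-V}$ by (\ref{H}). Otherwise
$$
P\geq\big(\tfrac98-\tfrac18e^{-0.9}\big)e^{-V-\beta r}\geq1.07\,e^{0.181}e^{-\kappa V}>\tfrac4\pi e^{-\kappa V}\geq B(V).
$$

{\it Case 2}, $0.056\leq q\leq0.75$. Use $g_m$ from Lemma \ref{middle}. All $\varphi(j)$ are positive. For the frequencies in that lemma,
$$e^{\kappa V}\varphi(j)\leq e^{-V(\psi_j(q)-\kappa)}\leq e^{\kappa-\psi_j(q)}\leq3.48\,e^{-\psi_j(q)}.$$
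Together with (\ref{mainC}) this gives $P>\frac4\pi e^{-\kappa V}\geq B(V)$.

\smallskip
{\it Case 3}, $0<q<0.056$. Put $x=\sqrt q$ and use $g_m$ with $m=\lceil1.9/x\rceil\geq9$. Write $\psi_j=\psi_j(q)$. Call a frequency $j\leq2m-3$ {\it low} if $j\leq2/x$, and {\it high} otherwise. Since $1-\cos u\geq2u^2/\pi^2$ on $[0,\pi]$, we have $\psi_j\geq j^2/2$ for low $j$.

A high frequency has the form $j=2m-i$ with $i$ odd and $3\leq i\leq m$. For it we have $\psi_j=(1-\cos h\theta x)/q$, where $h=4/x-j$ satisfies $i-1.155<h<2/x$. This expression increases with $h\in[0,2/x]$. It is at least $h^2/2$, and it is at least $\kappa h^2-\theta^4h^4q/24$. Using the latter bound at $h=1.845$, we get
\begin{equation}\label{highpsi}
\psi_{2m-i}\geq\max\big\{4,\ \tfrac12(i-1.155)^2\big\}.
\end{equation}

The function $D(z)=1-z\cot z=\frac{z^2}3+\frac{z^4}{45}+\dots$ has nonnegative Taylor coefficients, so $D(z)\leq4z^2/\pi^2$ on $[0,\frac\pi2]$. Formula (\ref{aj}) can be rewritten as
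$$
a_{2m-i}=\frac2{\pi m}\big(D(i\alpha)-D(\alpha)\big),\qquad
\frac4{\pi j}-a_j=\frac2m\Big(\frac{D(j\alpha)}{j\alpha}-\frac{D(j\alpha)-D(\alpha)}\pi\Big).
$$
Put $a_j=0$ for $j>2m$. It follows that
\begin{equation}\label{coef}
a_{2m-i}\leq\frac{2i^2}{\pi m^3}\quad(i\leq m),\qquad0\leq\frac4{\pi j}-a_j\leq\frac{4j}{\pi m^2}\quad(\text{all }j).
\end{equation}
For $j>m$ the last inequality holds simply because $a_j\geq0$.

\smallskip
We first verify (\ref{pos}). The sequence $\varphi_t(j)=e^{-(1-t)\Psi_j}$ is a nonnegative combination of indicators of the sets $A=\{j\leq2m-3:\Psi_j\leq\lambda\}$. So it suffices to prove that $\sum_{j\in A}a_j\sin jy\geq0$ for each such $A$ and $0<y\leq\frac\pi2$. By (\ref{sinc}),
$$
\frac d{d\xi}\int\frac{1-\cos\xi u}{u^2}\,\mu(du)\geq\frac\xi2\Big(V-\frac{\xi^2Q}{\pi^2}\Big)\geq0\qquad\text{for }0\leq\xi\leq\pi/x.
$$
Hence the low members of $A$ are $1,3,\dots,2l-1$ for some $l\geq0$. Abel summation and Fej\'er's identity $\sum_{j<2k}\sin jy=\sin^2ky/\sin y$ give
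\begin{equation}\label{abel}
\sum_{j<2l}a_j\sin jy\geq\sum_{k=1}^l(a_{2k-1}-a_{2k+1})\frac{\sin^2ky}{\sin y}\geq0.
\end{equation}
This finishes the verification if $A$ has no high members.

Otherwise let $2m-I$ be the smallest high member of $A$. By (\ref{jensen}), (\ref{highpsi}) and $\Psi_j\leq\kappa j^2V$, the set $A$ contains every $j\leq\frac2\pi(I-1.2)$, and all these frequencies are low. Their number $K$ satisfies $K\geq1$ and $K\geq\frac{I-1.2}\pi-\frac12$. The first bound for $I\leq5$ and the second for $I\geq7$ show that $K\geq(I+2)/7$.

We have $(2K+1)\alpha<1.22$. The function $(z-\sin z\cos z)/\sin^2z$ has derivative $2(\sin z-z\cos z)/\sin^3z>0$, and it is less than $\pi/3$ at $z=1.22$. Also $\sin^{-2}z\geq z^{-2}+\frac13$. So (\ref{der}) is at least $4/(\pi j^2)$ for real $j\leq2K+1$, and therefore $a_{2k-1}-a_{2k+1}\geq2/(\pi k^2)$ for $k\leq K$. Each term of the middle sum in (\ref{abel}) with $k\leq\min(K,\frac\pi{2y})$ is then at least $8y/\pi^3$. Since $\lfloor\frac\pi{2y}\rfloor\geq\frac\pi{4y}$, the low members contribute at least
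$$\min\{0.258\,Ky,\ 0.2\}.$$
For the high members of $A$, (\ref{coef}) and $i(2m-i)\leq m^2$ give
$$
\sum a_j\leq\frac{(m+1)^3}{3\pi m^3}<0.15,\qquad\sum ja_j\leq\frac2{\pi m}(3+5+\dots+I)\leq\frac{I+2}{2\pi}\leq\frac{7K}{2\pi}.
$$
As $\sin u\geq-\min\{1,\,0.22u\}$ for $u\geq0$, they contribute at least $-\min\{0.25\,Ky,\ 0.15\}$. This proves (\ref{pos}).

\smallskip
Now compare the bound of Lemma \ref{stop} with the series for $B(V)$ term by term. Using (\ref{coef}) and $\varphi(j)\geq e^{-\kappa j^2V}$, we get
\begin{multline}\label{compare}
e^{\kappa V}\big(P-B(V)\big)\geq\Big(a_1e^{0.2414q}-\frac4\pi\Big)-\sum_{j\geq5}\frac{4j}{\pi m^2}e^{-\kappa(j^2-1)}\\
-\sum_{j\equiv3\,(\mathrm{mod}\,4)}a_je^{\kappa V}\big(\varphi(j)-e^{-\kappa j^2V}\big).
\end{multline}
Since $m\geq9$ and $m^{-2}\leq q/3.61$, we have $D(\alpha)\leq0.3341\alpha^2\leq0.2284\,q$. As $a_1=\frac4\pi(1-D(\alpha))$, the first bracket is at least $\frac4\pi(e^{0.0115q}-1)>0.0146\,q$. The first sum is less than $10^{-10}q$.

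For low $j$,
$$
\varphi(j)-e^{-\kappa j^2V}\leq V(\kappa j^2-\psi_j)e^{-V\psi_j}\leq\frac{\theta^4j^4q}{24}Ve^{-V\psi_j}.
$$
We have $Ve^{-cV}\leq e^{-c}$ for $c,V\geq1$, and also $\psi_3>9.95$ and $\psi_j\geq j^2/2$. So the low frequencies contribute to the last sum in (\ref{compare}) at most
$$0.33\,q\sum j^3e^{\kappa-\psi_j}<0.0015\,q.$$
By (\ref{highpsi}) and (\ref{coef}), the high frequencies contribute at most
$$
\frac{2e^\kappa}{\pi m^3}\Big(9e^{-4}+\sum_{i=5,7,\dots}i^2e^{-(i-1.155)^2/2}\Big)\leq\frac{2e^\kappa\cdot0.181}{\pi\cdot9\cdot3.61}\,q<0.0122\,q.
$$
Hence the right side of (\ref{compare}) is positive, and $P\geq B(V)$. \qed

\bigskip
\noindent{\it Proof of Theorem 3.}
Let $G_k=\{\max_{i\leq k}|s_i|<1\}$ and $C_k=\prod_{i\leq k}\cos\theta x_i$. All $x_i$ are less than $1$, so Lemma \ref{stop} with $g=\sin$ gives
\begin{equation}\label{cos}
\E\big[\cos(\theta s_k)\,\mathbf 1_{G_k}\big]\geq C_k.
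\end{equation}
The function $\ln\cos(\theta\sqrt u)=\sum_j\ln(1-u/j^2)$ is concave and vanishes at $0$. For $u=x_1^2+\dots+x_k^2$ this gives $C_k\geq\cos(\theta\sqrt u)$. It also gives
\begin{equation}\label{prod}
C_k\geq2^{-l/2}\cos\theta d\qquad\text{if }\ x_k\leq\tfrac12,\quad u=\tfrac l4+d^2,\quad l\in\mathbb Z,\quad0\leq d<\tfrac12.
\end{equation}
From any point of $(-1,1)$, the next step stays inside with probability at least $\frac12$.

Put $a=x_n$ and $b=x_{n-1}$. If $a\leq\frac12$, then $\Pr(G_n)\geq C_n\geq\frac14$. If $a^2\geq\frac12$, then $\Pr(G_{n-1})\geq\frac12$ by Kolmogorov's inequality, and so $\Pr(G_n)\geq\frac14$. It remains to treat $\frac14<a^2<\frac12$.

\smallskip
{\it Case 1}, $b\leq\frac12$. The last step surely stays inside if $|s_{n-1}|<1-a$. Otherwise $\cos\theta s_{n-1}\leq\sin\theta a$. So on $G_{n-1}$ the last step stays inside with conditional probability at least $\cos(\theta s_{n-1})/(2\sin\theta a)$. Apply (\ref{cos}) and (\ref{prod}) with $l=2$ and $d^2=\frac12-a^2$. Since $a+d\leq1$,
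$$
\Pr(G_n)\geq\frac{\cos\theta d}{4\sin\theta a}\geq\frac14.
$$

{\it Case 2}, $b>\frac12$. Let $p(s)\geq\frac14$ be the probability that the last two steps stay inside when they start from $s\in[0,1)$. If $s+b<1$ or $|s-b|<1-a$, then $p(s)\geq\frac12$. Two ranges of $s$ remain. In the range $s\geq1-a+b>\frac23$ we have $\cos\theta s<\frac12$. In the range $1-b\leq s\leq a+b-1$ we have $\cos\theta s\leq\sin\theta b$.

Suppose that $a+2b\geq2$. For every $s$ we have $p(s)\geq\cos(\theta s)/(4\sin\theta b)$. Also $a^2\geq b(2-2b)$, which means that $1-a^2-b^2\leq(1-b)^2$. Hence $C_{n-2}\geq\sin\theta b$, and (\ref{cos}) gives $\Pr(G_n)\geq\frac14$.

Suppose that $a+2b<2$. Then the second range is empty and $p(s)\geq\frac12\cos\theta s$. So it suffices to show that $C_{n-2}\geq\frac12$. Put $c=x_{n-2}$. If $c\leq\frac12$, this follows from (\ref{prod}), because $1-a^2-b^2<\frac12$. Otherwise $\frac14<c^2\leq\frac13$ and
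$$C_{n-2}\geq\cos(\theta c)\cos\big(\theta\sqrt{1-3c^2}\big).$$
The right side is log-concave in $c^2$ and is at least $\frac12$ at both $c^2=\frac14$ and $c^2=\frac13$. \qed

\bigskip
\begin{remark}
The number $121$ in Theorem 1 cannot be replaced by $100$. Take $n=100$ and $X_i=\varepsilon_i/10$, and form the martingale of Lemma \ref{stop} with $g_{10}$. It vanishes at the exit time, and it ends at $1$ on $G$ by Lemma \ref{interp}. Hence
$$
P=\sum_j(-1)^{\frac{j-1}2}a_j\cos^{100}\frac{j\pi}{20}<\frac15\cot\frac\pi{20}\,\cos^{100}\frac\pi{20}+2\cdot10^{-5}<0.3659<0.99^{100}.
$$
\end{remark}

\begin{remark}
In Theorem 1 symmetry cannot be weakened to mean zero, even for the constant $0.36$. Let $\delta=\frac1{400}$. For $s=0,\delta,\dots,\frac12-\delta$ take independent centered steps with values $\delta$ and $-1-s$. Then, for $s=\frac12,\frac12-\delta,\dots,\delta$, take independent centered steps with values $-\delta$ and $1-s$. Each variance is below $\frac1{121}$, and their sum is at most $\frac58+\frac38=1$. Only one path stays in $(-1,1)$, and its probability telescopes to $\frac23\cdot\frac12=\frac13$.
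\end{remark}

\begin{remark}
The order matters in Theorem 3. Let $x_1=\sqrt{1-\delta^2}$ be followed by $n-1$ equal coefficients. By the invariance principle, the probability of staying in $[-1,1]$ is at most $\delta+o(1)$ as $n\to\infty$.

For nondecreasing coefficients and the closed interval $[-1,1]$, the best constant lies between $\frac14$ and $\frac{47}{128}=0.367\dots$. The upper value is attained by $x=(1,1,1,2,2,2,2,2)/\sqrt{23}$. We do not know whether this constant is at least $0.36$.
\end{remark}

\end{document}
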